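# Local Steps Survive Quantization: A Sharper Rate for FedPAQ and the Near-Optimal Number of Rounds for Every Period Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** FedPAQ (Reisizadeh et al., 2020) trains a model on identically distributed data. In each round, $r$ of $n$ nodes take $\tau$ stochastic gradient steps and upload one vector through an unbiased quantizer of relative variance $q$. We improve its guarantee for strongly convex losses with condition number $\kappa$ in three steps. (1) If $q\le r/16$, unmodified FedPAQ halves its optimization error every $O(1+\kappa/\tau)$ rounds, whereas earlier analyses need order $\kappa$ rounds for every $\tau$. (2) A new method with the same resources, `AccPAQ`, needs $O\big(1+\frac qr+(1+\frac{\min\{q,n\}}r)\frac{\sqrt\kappa}\tau\big)$ rounds for every $q$, plus explicit noise terms. (3) A lower bound for all randomized protocols matches `AccPAQ`, noise terms included. The match is up to a universal constant when $q\ge r$, and up to logarithms in general.

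## 1 Introduction

A federated system can save communication by running many local steps, contacting few devices and compressing what they send. FedPAQ combines all three. After $K$ rounds and $T=K\tau$ iterations, Theorem 1 of Reisizadeh et al. (2020) bounds its mean squared error by $O(\tau/T+(\tau-1)^2/T)$, up to lower-order terms. This leaves two questions.

(1) **Local steps under quantization.** For fixed $K$, that bound gets worse as $\tau$ grows. A long local run produces a long update, and hence a large quantization error. Can local steps still replace rounds?

(2) **Optimality.** How many rounds does the best method need, as a joint function of $\tau,r,n$ and $q$?

**Contributions.** We answer both questions under the assumptions and error measure of that theorem.

(1) Theorem 1 treats FedPAQ itself. When $q\le r/16$, quantization costs only a constant factor in the contraction rate. A threshold of order $r$ is necessary for this.

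(2) Theorem 2 gives an accelerated method in which nodes upload approximate gradients of a Moreau envelope.

(3) Theorem 3 gives a lower bound that allows arbitrary local computation, node memory and randomization. Together with Theorem 2, it also identifies when node memory helps.

**Related Work.** The closest successor of FedPAQ is FedCOM (Haddadpour et al., 2021). With a server stepsize, full participation and long enough periods, it needs $O(\kappa(1+q/n)\log(1/\varepsilon))$ rounds. FedAQ (Youn et al., 2022) quantizes the accelerated local method of Yuan and Ma (2020) and reaches linear speedup in $\tilde O(n^{1/3})$ rounds, for fixed $\kappa$ and $q$.

Without quantization, local SGD was analyzed by Khaled et al. (2020) and Woodworth et al. (2020). Woodworth et al. (2021) found the convex minimax rate up to logarithms. Their strongly convex lower bound comes from a reduction, and they do not expect its exponential terms to be tight.

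Without local steps, He et al. (2023a,b) and Gao et al. (2025) study acceleration under compression. For example, the optimization term of NEOLITHIC (He et al., 2023a) is $\tilde O((1+q)\sqrt\kappa\log(1/\varepsilon))$. The lower bounds of He et al. allow different losses at different nodes, so they do not apply here. For non-convex losses, Tyurin et al. (2024) found the optimal time among methods that query only at the server's points, and Tyurin (2026) proved a lower bound under random sparsification. Sending one stored vector several times, and the square-root noise term this produces, are due to Tyurin et al. (2024).

Our upper bounds use several known tools:

- the Moreau envelope as a potential (Davis and Drusvyatskiy, 2019);
- accelerated dual averaging (Xiao, 2010) and restarts (Ghadimi and Lan, 2013);
- inexact oracles (Devolder et al., 2014) and relative-error proximal acceleration (Monteiro and Svaiter, 2013);
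- acceleration under multiplicative noise (Vaswani et al., 2019).

Novoselov et al. (2026) accelerate on locally computed envelopes in a different model, with interpolation and sample reuse but no quantization.

Our hard instance adapts the chain of Nesterov (2004), the rare-progress oracle of Arjevani et al. (2023), the bounded links of Woodworth et al. (2021), and random rotations (Woodworth and Srebro, 2016).

## 2 Federated Learning Setup

As in Reisizadeh et al. (2020), all $n$ nodes draw fresh samples from one distribution. They therefore share an expected loss $f:\mathbb R^d\to\mathbb R$, with minimizer $x^*$ and minimum $f^*$. Given $x_0$ with $\|x_0-x^*\|\le D$ and a target $0<\varepsilon\le D^2/2$, the server must output $\hat x$ with
$$\mathbb E\|\hat x-x^*\|^2\le\varepsilon. \tag{1}$$

A *protocol* runs for $K$ rounds. In each round, $r$ nodes are sampled uniformly without replacement, independently of the past, and the server may send them anything. Each sampled node makes up to $\tau$ adaptive stochastic gradient queries and chooses a vector $v$. The server receives from it $Q(v)$ and nothing else. The other nodes are idle.

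Protocols may be randomized and may know all numerical parameters. A protocol is *memoryless* if nodes retain nothing between rounds.

FedPAQ is memoryless. Each sampled node runs $\tau$ SGD steps with stepsize $\eta$ from $x_k$ and reaches $x^{(i)}_{k,\tau}$. The server sets
$$x_{k+1}=x_k+\frac1r\sum_{i\text{ sampled}}Q\big(x^{(i)}_{k,\tau}-x_k\big).$$

With the constants $q,L,\sigma,\mu$ of Section 4, we write
$$\kappa=\frac L\mu,\qquad \Lambda=\log\frac{D^2}{\varepsilon},\qquad S=\frac{\sigma^2}{\mu^2\tau\varepsilon},\qquad \bar q=1+q,\qquad \nu=\min\{\bar q,n\}.$$
We also put $A_s=s(s+1)/2$. Unless stated otherwise, $O(\cdot)$ and $\Omega(\cdot)$ hide only universal constants.

## 3 Proposed `AccPAQ` Method

The method consists of a local routine, an aggregation rule and an accelerated server update.

### 3.1 Periodic averaging

Given a center $w$ and a budget of $t$ stochastic gradients, a node computes a vector $g$ by one of two routines.

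**Grad** returns the average of $t$ stochastic gradients at $w$.

**Prox** has a parameter $H>0$. It starts from $\hat y_0=\hat z_0=w$ and, for $s=1,\dots,t$, computes
$$c_s=\frac{A_{s-1}\hat y_{s-1}+s\hat z_{s-1}}{A_s},\qquad g_s=\widetilde\nabla f(c_s),$$
$$\hat z_s=w-\frac{\sum_{i\le s}i\,g_i}{2L+HA_s},\qquad \hat y_s=\frac{A_{s-1}\hat y_{s-1}+s\hat z_s}{A_s}.$$
It returns $g=A_t^{-1}\sum_{s\le t}s\,g_s$. This approximates the gradient at $w$ of the Moreau envelope
$$f_H(u)=\min_v\Big\{f(v)+\frac H2\|v-u\|^2\Big\}.$$

### 3.2 Partial node participation and quantized message-passing

The server keeps $w$ fixed over a block of rounds and forms an estimate $G$ by one of two rules. Both have an integer parameter $b$.

**One-shot** takes $b$ rounds and requires $rb\ge\bar q$. Every sampled node runs the routine afresh with $t=\tau$ and uploads $Q(g)$. The server averages the $rb$ messages.

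**Stored** takes $2b$ rounds and requires $rb\ge\max\{\bar q,n\}$. Let
$$m=\lfloor rb/n\rfloor,\qquad t=m\tau,\qquad \pi_0=\Pr\{\mathrm{Bin}(b,r/n)\ge m\}.$$
In the first $b$ rounds, each node advances a single run of the routine by $\tau$ steps whenever it is sampled, until the run ends. It uploads zero in these rounds. Node $i$ then stores $v_i=g^{(i)}/\pi_0$ if its run has ended with output $g^{(i)}$, and $v_i=0$ otherwise. In the last $b$ rounds, each sampled node uploads a fresh $Q(v_i)$. The server averages these $rb$ messages.

The method works with every quantizer satisfying Assumption 1 below. The lower bound uses the following one.

**Example 1 (Erasure quantizer).** Let $Q(v)=\bar q\,v$ with probability $1/\bar q$, and $Q(v)=0$ otherwise. It is unbiased and has variance $q\|v\|^2$.

### 3.3 Algorithm update

**Algorithm 1 (`AccPAQ`).** Set $x=x_0$ and $C=10^5$. For $j=\lceil\log_2(D^2/\varepsilon)\rceil-1,\dots,0$, run the following stage. Output the final $x$.

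1. Set $S'=2^{-j}S$, $Z=S'/\sqrt\kappa$ and $U=1+13\sqrt\kappa/\tau+CS'$.
2. Select the first row of the table whose condition holds. Set $H=\mu N^2$, $R=\lceil57N\rceil$ and $y_0=z_0=x$.
3. For $k=1,\dots,R$, obtain $G_k$ at the center $w_k=(A_{k-1}y_{k-1}+kz_{k-1})/A_k$, and set
$$y_k=w_k-\frac{G_k}{10H},\qquad z_k=z_{k-1}-\frac{k\,G_k}{200H}.$$
4. Set $x=y_R$.

| Row | Condition | Routine | Rule | $N$ | $b$ |
|---|---|---|---|---|---|
| 1 | $Z>\max\{\bar q/n,\,n/\bar q\}$ | Grad | Stored | $\sqrt\kappa$ | $\lceil C(Z+\sqrt{\bar qnZ})/r\rceil$ |
| 2 | $\bar q>n$ | Prox | Stored | $1$ | $\lceil(\bar q+2nU)/r\rceil$ |
| 3 | $Z\le1$ | Prox | One-shot | $U$ | $\lceil\bar q/r\rceil$ |
| 4 | $Z>1$ | Grad | One-shot | $\sqrt\kappa$ | $\lceil C\bar qZ/r\rceil$ |

The *memoryless variant* skips rows 1 and 2. Row 4 alone is accelerated minibatch SGD with quantized gradients.

## 4 Convergence Analysis

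We use the four assumptions of Reisizadeh et al. (2020). Every call to the quantizer or the gradient oracle uses independent randomness. All proofs are in the supplementary material.

**Assumption 1.** $\mathbb E\,Q(v)=v$ and $\mathbb E\|Q(v)-v\|^2\le q\|v\|^2$ for all $v$.

**Assumption 2.** $\nabla f$ is $L$-Lipschitz.

**Assumption 3.** $\mathbb E\,\widetilde\nabla f(x)=\nabla f(x)$ and $\mathbb E\|\widetilde\nabla f(x)-\nabla f(x)\|^2\le\sigma^2$ for all $x$.

**Assumption 4.** $f$ is $\mu$-strongly convex.

**Challenges in the analysis.** Quantization noise scales with the squared length of a whole local update. The usual comparison of this quantity with the progress toward $x^*$ loses a factor $L\eta\tau$, which forces small stepsizes. We compare it with the decrease of a Moreau envelope, and lose only a constant.

For acceleration, the difficulty is that local outputs are biased and momentum amplifies bias. Prox avoids this because it returns the slope of an affine function whose mean lies below $f$.

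For the lower bound, a node may accumulate progress privately over many rounds. We control the server's progress and this private progress with one potential.

### 4.1 FedPAQ in the strongly convex setting

**Theorem 1 (FedPAQ).** *Let Assumptions 1–4 hold, and define*
$$B_1=\begin{cases}\max\{1,\kappa/\tau\},&q\le r/16,\\ 16\kappa q/r,&q>r/16.\end{cases}$$
*For every constant stepsize $0<\eta\le1/(\mu\tau B_1)$ and every $k\ge0$,*
$$\mathbb E\|x_k-x^*\|^2\le2\Big(1-\frac{\mu\eta\tau}4\Big)^k\|x_0-x^*\|^2+\frac{136\,\eta\sigma^2}{\mu}\Big(\frac{\bar q}r+\min\{1,L\eta(\tau-1)\}\Big). \tag{2}$$
*With piecewise constant stepsizes, the last iterate satisfies (1) after*
$$K=O\Big(B_1\Lambda+\frac{\bar qS}r+\min\{S,\sqrt{\kappa S}\}\Big)\ \text{rounds}. \tag{3}$$

**Remark 1.** Since $S\propto1/\tau$, every term of (3) is nonincreasing in $\tau$. The original condition $\tau=o(\sqrt T)$ is no longer needed. For $q\le r/16$, the first term improves on that of FedCOM by a factor $\min\{\tau,\kappa\}$.

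**Remark 2.** The change of behavior at $q\asymp r$ is real. Take $f(x)=\frac L2\|x\|^2$, exact gradients and Example 1. One round multiplies $\mathbb E\|x_k\|^2$ by $(1-a)^2+qa^2/r$, where $a=1-(1-\eta L)^\tau$. This factor is below one only if $a<2r/(q+r)$. For $q\ge3r$ and constant $\eta\le1/L$, convergence therefore forces $L\eta\tau\le4r/q$.

### 4.2 The optimal number of rounds

Define
$$K_1=\Big(\frac qr+\Big(1+\frac\nu r\Big)\frac{\sqrt\kappa}\tau\Big)\Lambda,$$
$$K_2=\frac Sr+\frac1r\min\Big\{\nu S,\ \sqrt{\bar q\,nS\sqrt\kappa}\Big\},$$
$$K_3=\sqrt\kappa\,\min\Big\{\Lambda,\ \log\Big(1+\frac S{\sqrt\kappa}\Big)\Big\}.$$
Setting $n=\infty$ in these formulas means $\nu=\bar q$ and $K_2=(1+\bar q)S/r$.

**Theorem 2 (Upper bound).** *Under Assumptions 1–4, `AccPAQ` satisfies (1) after*
$$K=O(\Lambda+K_1+K_2+K_3)\ \text{rounds}.$$
*Its memoryless variant satisfies the same bound with $n=\infty$ in the formulas.*

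**Theorem 3 (Lower bound).** *Let $\kappa\ge16$ and $\varepsilon\le10^{-4}D^2$. Let $Q$ be the quantizer of Example 1, and let $d$ be large enough in terms of the other parameters. Every protocol that satisfies (1) on all instances obeying Assumptions 2–4 and $\|x_0-x^*\|\le D$ has*
$$K=\Omega\Big(K_1+K_2+\frac{K_3}{\log(1+2r)}\Big).$$
*For memoryless protocols, the same bound holds with $n=\infty$ in the formulas.*

**Remark 3.** If $q\ge r$, then $\Lambda\le K_1$ and $K_3\le\min\{S,\sqrt{S\sqrt\kappa}\}\le K_2$. The optimal number of rounds is then $\Theta(K_1+K_2)$ for every $\tau$, $n$ and $\sigma$. The bounds also match up to a constant when $\tau=O(1)$.

**Remark 4.** Two gaps remain in general. The additive $\Lambda$ matters only if $q<r$ and $\tau>\sqrt\kappa$. The factor $\log(1+2r)$ affects only $K_3$, which does not involve $q$. The analogous factor appears in Woodworth et al. (2021).

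## 5 Discussions

**Period length.** Take $q=r$, $\tau\ge\sqrt\kappa$ and $S\le1$. The optimal number of rounds is $\Theta(\Lambda)$, and the memoryless variant attains it. The FedCOM guarantee is of order $\kappa\Lambda$ here, and that of accelerated minibatch SGD is of order $\sqrt\kappa\,\Lambda$.

**Node memory.** If $n\ge\bar q\max\{1,S/\sqrt\kappa\}$, the bounds with and without memory coincide. In this range, error feedback and other uses of memory can improve the worst case only within the gaps of Remark 4. If instead $S\ge\bar qn\sqrt\kappa$, then $K_2\le2S/r$, whereas every memoryless protocol needs $\Omega(\bar qS/r)$ rounds.

**Scope.** Theorem 3 is a worst-case statement over Assumptions 1–4. It does not exclude faster methods for a particular quantizer, in small dimension, or under further assumptions on the sample losses.

## 6 Conclusion

Local steps keep their value under unbiased quantization. FedPAQ benefits from them when $q\le r/16$, and `AccPAQ` uses them near-optimally for every $q$. We have not closed the gaps of Remark 4, and we have not treated non-convex losses.

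---

# Supplementary Materials

Sections 7–9 prove Theorems 1–3. Auxiliary notation is local to each section.

## 7 Proof of Theorem 1

**Additional notations.** Condition on $x=x_k$ and write $x^+=x_{k+1}$. Let $X_t$ be the SGD iterates of one sampled node, with means $m_t$. Let $\beta_t$ be the gradient descent iterates from $x$ with the same stepsize. Put
$$h=\eta\tau,\qquad\omega=q/r,\qquad v=\tau\eta^2\sigma^2,\qquad\theta=\min\{1,L\eta(\tau-1)\},$$
$$\Delta=\|x-x^*\|^2,\qquad P=\|\beta_\tau-x\|^2.$$
The stepsize condition gives $\eta\le1/L$ and $\mu h\le1$. If $\omega>1/16$, it also gives $Lh\le1/(16\omega)<1$.

**Lemma 1.** *We have*
$$\mathbb E\|x^+-x^*\|^2\le(1-\mu h/2)\Delta+2\omega P+v(1/r+2\omega+\theta), \tag{4}$$
$$\mathbb E\|x^+-\beta_\tau\|^2\le2\omega P+(1+2\omega)v. \tag{5}$$
*If $\omega>1/16$, then also*
$$\mathbb E\|x^+-x^*\|^2\le(1-\mu h/4)\Delta+v(1/r+2\omega+\theta). \tag{6}$$

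**Lemma 2.** *Let $W(x)=\min_u\{h(f(u)-f^*)+\|u-x\|^2\}$. Then $0\le W(x)\le\Delta$. If $\omega\le1/16$, then*
$$\mathbb E\,W(x^+)\le W(x)-P/8+2v.$$

We now prove the theorem. Let $\Psi(x)=\|x-x^*\|^2+16\omega W(x)$ if $\omega\le1/16$, and $\Psi(x)=\|x-x^*\|^2$ otherwise. In both cases $\Delta\le\Psi(x)\le2\Delta$.

In the first case, add $16\omega$ times the inequality of Lemma 2 to (4), which cancels $P$. In the second case, use (6). Either way,
$$\mathbb E\,\Psi(x^+)\le(1-\mu h/4)\Psi(x)+34v(\bar q/r+\theta).$$
Iterating and using $v/(\mu h)=\eta\sigma^2/\mu$ gives (2).

For (3), run stages $j=\lceil\log_2(D^2/\varepsilon)\rceil-1,\dots,0$ with targets $\varepsilon'=2^j\varepsilon$. Put $S'=2^{-j}S$ and
$$M=B_1+544\big(\bar qS'/r+\min\{S',\sqrt{\kappa S'}\}\big).$$
The stage uses $\eta=1/(\mu\tau M)$ for $\lceil9M\rceil$ rounds. If it starts with mean squared error at most $2\varepsilon'$, then by (2) it ends with error at most
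$$4e^{-9/4}\varepsilon'+136\,\varepsilon'\frac{S'}M\Big(\frac{\bar q}r+\min\Big\{1,\frac\kappa M\Big\}\Big)\le\frac{\varepsilon'}2+\frac{\varepsilon'}4+\frac{\varepsilon'}4=\varepsilon'.$$
Summing the stage lengths gives (3). ∎

### 7.1 Proof of Lemma 1

The map $u\mapsto u-\eta\nabla f(u)$ is nonexpansive, so
$$\mathbb E\|X_t-m_t\|^2\le\mathbb E\|X_t-\beta_t\|^2\le t\eta^2\sigma^2. \tag{7}$$
In particular, $\mathbb E\|X_\tau-x\|^2\le2P+2v$. The $r$ uploads are independent, and their quantization errors are conditionally centered. Hence
$$\mathbb E\|x^+-x^*\|^2\le\|m_\tau-x^*\|^2+v/r+\omega\,\mathbb E\|X_\tau-x\|^2. \tag{8}$$
Likewise $\mathbb E\|x^+-\beta_\tau\|^2\le v+\omega\,\mathbb E\|X_\tau-x\|^2$, which gives (5).

Let $I_t=\mathbb E\langle\nabla f(X_t),X_t-x^*\rangle$. Cocoercivity and strong convexity give
$$\mathbb E\|\nabla f(X_t)\|^2\le LI_t,\qquad I_t\ge\mu\,\mathbb E\|X_t-x^*\|^2\ge\mu\|m_t-x^*\|^2.$$
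Therefore $\mathbb E\|X_{t+1}-x^*\|^2\le(1-\mu\eta)\mathbb E\|X_t-x^*\|^2+\eta^2\sigma^2$, and so
$$\|m_\tau-x^*\|^2\le(1-\mu\eta)^\tau\Delta+v.$$

For a second bound, (7) gives
$$\langle\mathbb E\nabla f(X_t),m_t-x^*\rangle=I_t-\mathbb E\langle\nabla f(X_t)-\nabla f(m_t),X_t-m_t\rangle\ge I_t-Lt\eta^2\sigma^2.$$
Since $m_{t+1}=m_t-\eta\,\mathbb E\nabla f(X_t)$, it follows that
$$\|m_{t+1}-x^*\|^2\le\|m_t-x^*\|^2-\eta I_t+2Lt\eta^3\sigma^2. \tag{9}$$
Thus $\|m_\tau-x^*\|^2\le(1-\mu\eta)^\tau\Delta+L\eta(\tau-1)v$. As $(1-\mu\eta)^\tau\le1-\mu h/2$, the two bounds yield
$$\|m_\tau-x^*\|^2\le(1-\mu h/2)\Delta+\theta v. \tag{10}$$
Substituting in (8) proves (4).

Now let $\omega>1/16$, so that $\theta=L\eta(\tau-1)$. Sum (9) over $t<\tau$ and average the result with (10):
$$\|m_\tau-x^*\|^2\le(1-\mu h/4)\Delta-\frac\eta2\sum_tI_t+\theta v.$$
Splitting $X_\tau-x$ into noise and gradients gives $\mathbb E\|X_\tau-x\|^2\le2v+2Lh\,\eta\sum_tI_t$. Since $2\omega Lh\le1/2$, substituting both bounds in (8) proves (6). ∎

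### 7.2 Proof of Lemma 2

Clearly $W\ge0$, and taking $u=x^*$ shows $W(x)\le\Delta$.

For $\eta\le1/L$, the values $f(\beta_t)$ are nonincreasing, and for every $u$,
$$2\eta\big(f(\beta_{t+1})-f(u)\big)\le\|\beta_t-u\|^2-\|\beta_{t+1}-u\|^2.$$
Summing gives $2h(f(\beta_\tau)-f(u))\le\|x-u\|^2-\|\beta_\tau-u\|^2$. Consequently
$$W(x)\ge h(f(\beta_\tau)-f^*)+\frac12\min_u\big\{\|x-u\|^2+\|\beta_\tau-u\|^2\big\}=h(f(\beta_\tau)-f^*)+\frac P4.$$
Take $u=\beta_\tau$ in the definition of $W(x^+)$ and apply (5):
$$\mathbb E\,W(x^+)\le W(x)-P/4+2\omega P+(1+2\omega)v.$$
The claim follows from $\omega\le1/16$. ∎

## 8 Proof of Theorem 2

**Additional notations.** Fix a stage, with target $\varepsilon'=2^j\varepsilon$. Let $F=f$ for Grad, where $H=L$, and let $F=f_H$ for Prox. In both cases $F$ is convex and $H$-smooth, with $F(x^*)=f^*$. Since $H\ge\mu$ and $f(v)\ge f^*+\frac\mu2\|v-x^*\|^2$,
$$F(u)-f^*\ge\frac\mu4\|u-x^*\|^2. \tag{11}$$

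For a fixed center $w$, let $\bar g=\mathbb Eg$ and $V=\mathbb E\|g-\bar g\|^2$, where $g$ is the output of the routine. Call $G$ *$\delta$-accurate* if $\mathbb EG=\bar g$ and
$$F(u)\ge F(w)+\langle\bar g,u-w\rangle-\frac1H\Big(\frac{\|\bar g\|^2}{80}+\delta\Big)\quad\text{for all }u, \tag{12}$$
$$\mathbb E\|G\|^2\le5\|\bar g\|^2+\delta. \tag{13}$$

**Lemma 3.** *If $Nt\ge13\sqrt\kappa$, then Prox satisfies (12) with $\delta=4\sigma^2/t$. Moreover, $V\le\|\bar g\|^2/20+16\sigma^2/t$.*

**Lemma 4.** *Both rules give $\mathbb EG=\bar g$ and $\mathbb E\|G\|^2\le4\|\bar g\|^2+\Gamma V$. Here $\Gamma=\bar q/(rb)$ for One-shot and $\Gamma=2/n+2\bar q/(rb)$ for Stored. In particular, $\Gamma\le4$.*

**Lemma 5.** *Suppose each $G_k$ is $\delta$-accurate given the past, with $1400\,\delta\le\mu^2N\varepsilon'$. If $\mathbb E\|x-x^*\|^2\le2\varepsilon'$, then $\mathbb E\|y_R-x^*\|^2\le\varepsilon'$.*

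We first check that every row satisfies the hypothesis of Lemma 5. The requirements on $rb$ hold in all rows. In row 1 this is because its condition gives $\sqrt{\bar qnZ}\ge\max\{\bar q,n\}$.

In rows 2 and 3 we have $Nt\ge\tau U\ge13\sqrt\kappa$. Lemmas 3 and 4 give $\delta=64\sigma^2/t$. This is small enough, because $Nt\ge C\tau S'=C\sigma^2/(\mu^2\varepsilon')$ and $C\ge64\cdot1400$.

In rows 1 and 4 we have $\bar g=\nabla f(w)$ and $V\le\sigma^2/t$, so we may take $\delta=\Gamma\sigma^2/t$. The hypothesis reads $\delta\le\sigma^2/(1400\,\tau Z)$. Row 4 gives $\delta\le\sigma^2/(C\tau Z)$. In row 1, $m\ge rb/(2n)$ gives
$$\delta\le\frac{4\sigma^2}\tau\Big(\frac1{rb}+\frac{\bar qn}{(rb)^2}\Big)\le\frac{8\sigma^2}{C\tau Z}.$$
Both suffice. Induction over the stages proves (1).

It remains to count rounds. A stage takes $O(Nb)$ rounds, which is of the following order.

| Row | Rounds, up to a constant |
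|---|---|
| 1 | $\big(S'+\sqrt{\bar qnS'\sqrt\kappa}\big)/r$ |
| 2 | $\bar q/r+(n/r)(\sqrt\kappa/\tau+S')$ |
| 3 | $(1+\bar q/r)(1+\sqrt\kappa/\tau+S')$ |
| 4 | $\sqrt\kappa+\bar qS'/r$ |

Row 1 is selected exactly when $\sqrt{\bar qnS'\sqrt\kappa}<\nu S'$. In row 2 we have $\nu=n$, and in rows 3 and 4 we have $\nu=\bar q$. Every stage therefore costs at most a constant times
$$1+\frac qr+\Big(1+\frac\nu r\Big)\frac{\sqrt\kappa}\tau+\frac{S'}r+\frac1r\min\Big\{\nu S',\sqrt{\bar qnS'\sqrt\kappa}\Big\}+\min\{S',\sqrt\kappa\}.$$
There are $O(\Lambda)$ stages, and $S'=2^{-j}S$. The first three terms sum to $O(\Lambda+K_1)$, the next two to $O(K_2)$, and the last to $O(K_3)$. Using only rows 3 and 4 gives the same count with $n=\infty$. ∎

### 8.1 Proof of Lemma 3

Let $P(u)=f(u)+\frac H2\|u-w\|^2$ and $\zeta_s=g_s-\nabla f(c_s)$. Define
$$\psi_s(u)=L\|u-w\|^2+\sum_{i\le s}i\Big[f(c_i)+\langle g_i,u-c_i\rangle+\frac H2\|u-w\|^2\Big].$$
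This quadratic has curvature $2L+HA_s$ and minimizer $\hat z_s$. Its minimum $\psi_s^*$ thus satisfies $\psi_0^*=0$ and
$$\psi_s^*\ge\psi_{s-1}^*+L\|\hat z_s-\hat z_{s-1}\|^2+s\Big[f(c_s)+\langle g_s,\hat z_s-c_s\rangle+\frac H2\|\hat z_s-w\|^2\Big].$$

We have $\hat y_s-c_s=s(\hat z_s-\hat z_{s-1})/A_s$ and $s^2\le2A_s$. Smoothness of $f$ at $c_s$, followed by convexity of $f$ and of the squared norm, gives
$$\begin{aligned}A_sP(\hat y_s)\le{}&A_{s-1}P(\hat y_{s-1})+L\|\hat z_s-\hat z_{s-1}\|^2\\&+s\Big[f(c_s)+\langle\nabla f(c_s),\hat z_s-c_s\rangle+\frac H2\|\hat z_s-w\|^2\Big].\end{aligned}$$
So $A_sP(\hat y_s)-\psi_s^*$ increases at step $s$ by at most $-s\langle\zeta_s,\hat z_s-c_s\rangle$.

Given the past, $\hat z_s-c_s$ is a fixed vector minus $s\zeta_s/(2L+HA_s)$. The expected increase is therefore at most $s^2\sigma^2/(HA_s)\le2\sigma^2/H$. Summing and using $F(w)\le P(\hat y_t)$, we get
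$$F(w)\le\frac{\mathbb E\psi_t^*}{A_t}+\frac{4\sigma^2}{Ht}. \tag{14}$$

Consider the affine function with slope $g$,
$$\mathcal L(u)=A_t^{-1}\sum_{s\le t}s\big[f(c_s)+\langle g_s,u-c_s\rangle\big].$$
With $\gamma=2L/(HA_t)\le4\kappa/(Nt)^2\le1/40$, we have
$$\frac{\psi_t^*}{A_t}=\mathcal L(w)-\frac{\|g\|^2}{2H(1+\gamma)}.$$
Convexity and unbiasedness give $\mathbb E\mathcal L(v)\le f(v)$ for every fixed $v$. Taking envelopes of both sides,
$$F(u)\ge\mathbb E\mathcal L(w)+\langle\bar g,u-w\rangle-\frac{\|\bar g\|^2}{2H}.$$
Combine the last two displays with (14) and $\mathbb E\|g\|^2=\|\bar g\|^2+V$:
$$F(u)\ge F(w)+\langle\bar g,u-w\rangle-\frac1H\Big(\frac{\|\bar g\|^2}{80}+\frac{4\sigma^2}t-\frac V4\Big).$$
Dropping $V$ gives (12). Taking $u=w$ gives the bound on $V$. ∎

### 8.2 Proof of Lemma 4

For One-shot, $G$ averages $rb$ independent copies of $Q(g)$. Hence $\mathbb EG=\bar g$ and
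$$\mathbb E\|G\|^2\le\|\bar g\|^2+\frac{\bar q}{rb}\big(\|\bar g\|^2+V\big).$$
The claim follows from $rb\ge\bar q$.

For Stored, we use that a binomial distribution has a median between the floor and the ceiling of its mean (Kaas and Buhrman, 1980). Thus $\pi_0\ge1/2$.

Draw each node's $t$ samples in advance. The outputs $g^{(i)}$ are then independent of each other and of the set of nodes that finish. This set has size $I\le n$, with $\mathbb EI=n\pi_0$. The average $\bar v=\frac1n\sum_iv_i$ therefore has mean $\bar g$, and
$$\mathbb E\|\bar v\|^2=\frac{\mathbb E[I^2]\,\|\bar g\|^2+\mathbb E[I]\,V}{n^2\pi_0^2}\le2\|\bar g\|^2+\frac{2V}n,\qquad\mathbb E\|v_i\|^2\le2\big(\|\bar g\|^2+V\big).$$

Given the $v_i$, the averages received in the last $b$ rounds are independent with mean $\bar v$. In each of them, sampling contributes variance at most $\frac1{rn}\sum_i\|v_i\|^2$, and quantization contributes at most $\frac q{rn}\sum_i\|v_i\|^2$. Hence
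$$\mathbb E\|G\|^2\le2\|\bar g\|^2+\frac{2V}n+\frac{2\bar q}{rb}\big(\|\bar g\|^2+V\big).$$
The claim again follows from $rb\ge\bar q$. ∎

### 8.3 Proof of Lemma 5

Condition on the past at step $k$. Write $w=w_k$ and $\rho=(\|\bar g\|^2/80+\delta)/H$.

Comparing (12) at $u=w-v$ with the smoothness bound there gives $\langle\nabla F(w)-\bar g,v\rangle\le\rho+\frac H2\|v\|^2$. Hence, for all $v$,
$$F(w+v)\le F(w)+\langle\bar g,v\rangle+H\|v\|^2+\rho.$$
Taking $v=-G_k/(10H)$ and using (13),
$$\mathbb EF(y_k)\le F(w)-\frac{\|\bar g\|^2}{20H}+\frac\delta{100H}+\rho.$$
Next, apply (12) at $y_{k-1}$ with weight $A_{k-1}$ and at $x^*$ with weight $k$:
$$A_k(F(w)-f^*)\le A_{k-1}(F(y_{k-1})-f^*)+k\langle\bar g,z_{k-1}-x^*\rangle+A_k\rho.$$
Finally, the update of $z_k$, (13) and $k^2\le2A_k$ give
$$100H\,\mathbb E\|z_k-x^*\|^2\le100H\|z_{k-1}-x^*\|^2-k\langle\bar g,z_{k-1}-x^*\rangle+\frac{A_k}{200H}\big(5\|\bar g\|^2+\delta\big).$$

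Let $\Phi_k=A_k(F(y_k)-f^*)+100H\|z_k-x^*\|^2$. Add $A_k$ times the first of these three inequalities to the other two. The coefficient of $A_k\|\bar g\|^2/H$ is $-\frac1{20}+\frac2{80}+\frac1{40}=0$, so
$$\mathbb E\Phi_k\le\Phi_{k-1}+3A_k\delta/H.$$
Sum over $k$, divide by $A_R$ and use (11):
$$\mathbb E\|y_R-x^*\|^2\le\frac{800H}{\mu R^2}\,\mathbb E\|x-x^*\|^2+\frac{12R\delta}{\mu H}.$$
Since $H=\mu N^2$ and $57N\le R\le58N$, each term is at most $\varepsilon'/2$. ∎

## 9 Proof of Theorem 3

Translate so that $x_0=0$. We may assume $K\le K_1+K_2+K_3$, since otherwise there is nothing to prove. We may also assume that every sampled node makes exactly $\tau$ queries.

**Additional notations.** Let $\ell=\lfloor\sqrt\kappa/4\rfloor\ge\sqrt\kappa/8$. Fix $p\in(0,1]$ and attach an independent $\xi\sim\mathrm{Bernoulli}(p)$ to each query. Give the server a counter $Y$ and node $i$ a counter $X_i$, all initially zero. In each round:

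- a sampled node first replaces $X_i$ by $\max\{X_i,Y\}$, and then adds $\xi$ to it after each query;
- $Y$ becomes the maximum of $Y$ and the counters of the sampled nodes whose uploads were not erased;
- in the memoryless case, all $X_i$ are then reset to zero.

Let $Y_K$ be the final value of $Y$.

**Lemma 6.** *Let $M\ge1$ be an integer, and let $0<B\le D/2$ satisfy $16\mu^2\ell B^2(1/p-1)\le\sigma^2$. Suppose that $\Pr\{Y_K\le M\ell\}\ge1/2$ and that $d$ is large enough. Then some admissible instance has*
$$\mathbb E\|\hat x-x^*\|^2\ge B^2e^{-2M-2}/16.$$

**Lemma 7.** *For $s\in(0,1]$, let*
$$w=1+\frac s{\tau p},\qquad\alpha=\min\Big\{2rs,\ \frac{2rs}\nu+r\sqrt{\frac{6s}{\bar qn}}\Big\}.$$
*Then $\mathbb E\,w^{Y_K}\le(1+\alpha)^K$. In the memoryless case this holds with $n=\infty$, that is, with $\alpha=2rs/\bar q$.*

We now prove the theorem. If $(1+\alpha)^K\le w^{M\ell/2}$, Markov's inequality applied to $w^{Y_K}-1$ gives
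$$\Pr\{Y_K\ge M\ell\}\le\frac{w^{M\ell/2}-1}{w^{M\ell}-1}\le\frac12.$$
Also, $Y_K\le K\tau$ always. Suppose $B,M,p$ satisfy the numerical conditions of Lemma 6 and $B^2e^{-2M-2}>16\varepsilon$. A protocol satisfying (1) must then obey
$$K>\frac{M\ell\log w}{2\log(1+\alpha)}\qquad\text{and}\qquad K>\frac{M\ell}\tau. \tag{15}$$
For $s=1$ we have $\alpha\le5r/\nu$, because $\bar qn\ge\nu^2$.

*The term $K_1$.* Take $B=D/2$, $p=s=1$ and $M=\lfloor\Lambda/9\rfloor$. Since $\Lambda\ge9$, we have $M\ge\Lambda/18$ and $B^2e^{-2M-2}\ge e^5\varepsilon/4>16\varepsilon$. As $\log w\ge1/(2\tau)$, (15) gives
$$K=\Omega\big((1+\nu/r)\sqrt\kappa\,\Lambda/\tau\big).$$

For $q>0$, consider also the two losses $\frac\mu2\|x\pm De_1\|^2$ with exact gradients. All uploads are erased with probability $(1+1/q)^{-rK}\ge e^{-rK/q}$. On this event the output has the same law under both losses, and its squared error averaged over the two is at least $D^2$. Hence $K\ge q\Lambda/r$.

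*The term $K_3$.* Take $B^2=1000\varepsilon$, $M=1$ and $1/p=1+\tau\zeta$, where $\zeta=S/(16000\,\ell)$. These values satisfy the conditions for (15), and $w\ge1+s\zeta$. With $s=1$,
$$K>\frac{\ell\log(1+\zeta)}{2\log(1+2r)}=\Omega\Big(\frac{K_3}{\log(1+2r)}\Big).$$

*The term $K_2$.* Keep these values of $B,M,p$. If $\zeta\le1$, then $s=1$ gives $K>\ell\zeta\nu/(20r)=\Omega(\nu S/r)$, and $K_2\le2\nu S/r$.

If $\zeta>1$, take $s=1/\zeta$. Then $w\ge2$, so $K>\ell\log2/(2\alpha)$. By the definition of $\alpha$,
$$\frac1\alpha\ge\frac\zeta{2r}\qquad\text{and}\qquad\frac1\alpha\ge\frac1{2r}\min\Big\{\frac{\nu\zeta}2,\sqrt{\frac{\bar qn\zeta}6}\Big\}.$$
Substituting $\zeta$ gives $K=\Omega(K_2)$. ∎

### 9.1 Proof of Lemma 6

*The loss.* Set
$$N=(M+1)\ell,\qquad a=\frac B{\sqrt\ell},\qquad\lambda=\frac{\mu}{\cosh(1/\ell)-1}\le2\mu\ell^2.$$
Define $\chi$ by $\chi(0)=0$ and $\chi'(t)=\min\{\max\{t,0\},a/\ell\}$. For a small $\delta>0$, let $\varrho(x)=\delta\sqrt{1+\|x\|^2}$. Given orthonormal vectors $u_1,\dots,u_N$, write $y_0=a$ and $y_j=\langle u_j,x\rangle$. Define
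$$\phi_j(x)=\lambda\,\chi\big(y_{j-1}-y_j-2\varrho(x)\big),\qquad f(x)=\mu\|x\|^2+\sum_{j=1}^N\phi_j(x).$$
In this proof, constants in $O(\delta)$ may depend on $\mu,\ell,M,B$, but not on $d$ or the $u_j$. We fix $\delta$ small first, and then take $d$ large.

Put $u_0=0$ and $v_j=u_{j-1}-u_j-2\nabla\varrho(x)$. The gradient of $f$ is Lipschitz, and almost everywhere
$$\nabla^2\phi_j=\lambda c_jv_jv_j^\top-2\lambda\chi'\,\nabla^2\varrho,\qquad c_j\in[0,1].$$
We have $0\le\chi'\le a/\ell$, $\|\nabla\varrho\|\le\delta$ and $\|\nabla^2\varrho\|\le\delta$. Also $\sum_j(u_{j-1}-u_j)(u_{j-1}-u_j)^\top\preceq4I$. So the eigenvalues of $\nabla^2f$ lie between $2\mu-O(\delta)$ and $10\mu\ell^2+O(\delta)$. Since $16\mu\ell^2\le L$, Assumptions 2 and 4 hold for small $\delta$. For such $\delta$, we also have
$$\|\nabla\phi_j\|^2\le(2\lambda a/\ell)^2\le16\mu^2\ell B^2. \tag{16}$$

*The minimizer.* For $0\le j\le N+1$, let
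$$y_j^\circ=a\,\frac{\cosh\big((N+\frac12-j)/\ell\big)}{\cosh\big((N+\frac12)/\ell\big)}.$$
Then $y_0^\circ=a$ and $y_{N+1}^\circ=y_N^\circ$. For $1\le j\le N$,
$$0\le y_{j-1}^\circ-y_j^\circ\le a/\ell,\qquad2\mu y_j^\circ=\lambda\big(y_{j-1}^\circ-2y_j^\circ+y_{j+1}^\circ\big).$$
Hence $x^\circ=\sum_{j=1}^Ny_j^\circ u_j$ is stationary when $\delta=0$. From $ae^{-j/\ell}\le y_j^\circ\le2ae^{-j/\ell}$ for $j\le N$, we get
$$\|x^\circ\|^2\le2B^2,\qquad\sum_{j=M\ell+1}^N(y_j^\circ)^2\ge B^2e^{-2M-2}. \tag{17}$$
For $\delta>0$ we have $\|\nabla f(x^\circ)\|=O(\delta)$, so $\|x^*-x^\circ\|=O(\delta)$ by strong convexity. In particular, $\|x^*\|\le2B\le D$.

*The oracle.* Let
$$i(x)=1+\max\{1\le j\le N:|y_j|>\varrho(x)\},$$
with $\max\emptyset=0$, and put $\phi_{N+1}=0$. For $j>i(x)$, the argument of $\chi$ in $\phi_j$ is nonpositive, so $\nabla\phi_j(x)=0$. Define
$$\widetilde\nabla f(x)=2\mu x+\sum_{j<i(x)}\nabla\phi_j(x)+\frac\xi p\nabla\phi_{i(x)}(x). \tag{18}$$
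This is unbiased. By (16), its variance is at most $16\mu^2\ell B^2(1/p-1)\le\sigma^2$.

*What the protocol learns.* Draw $(u_1,\dots,u_N)$ uniformly among orthonormal frames. Condition on all other randomness: the sampled sets, the erasures, the variables $\xi$ and the protocol's seed. This fixes all counters.

Consider an auxiliary run. When a node with current counter $k$ queries $x$, it is answered by (18) with the maximum in $i(x)$ restricted to $j\le k$. That answer depends only on $x$ and on the $u_j$ with $j\le k+\xi$. An erased upload is zero whatever the node chose. By induction, everything that a party with counter $k$ knows in this run is a function of the $u_j$ with $j\le k$.

Let $x$ be a query or the output in the auxiliary run, produced with counter $k$, and let $k<j\le N$. Given $u_1,\dots,u_k$, the vector $u_j$ is uniform on the unit sphere of a subspace of dimension at least $d-N$. Markov's inequality gives
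$$\Pr\{|\langle u_j,x\rangle|>\varrho(x)\}\le\frac1{\delta^2(d-N)}.$$
There are at most $(rK\tau+1)N$ such pairs $(x,j)$. For large $d$, none of these events occurs, with probability at least $3/4$. In that case the restriction never changes $i(x)$, so the auxiliary run coincides with the true run.

Since $\Pr\{Y_K\le M\ell\}\ge1/2$, with probability at least $1/4$ the true output satisfies $|\langle u_j,\hat x\rangle|\le\varrho(\hat x)$ for all $j>M\ell$. On this event there are two cases. If $\|\hat x\|>3B$, then $\|\hat x-x^*\|>B$. Otherwise $\varrho(\hat x)=O(\delta)$, and (17) gives
$$\|\hat x-x^*\|\ge Be^{-M-1}-O(\delta)\ge\tfrac12Be^{-M-1}.$$
The mean squared error, averaged over frames, is thus at least $B^2e^{-2M-2}/16$. Some fixed frame has at least this error. ∎

### 9.2 Proof of Lemma 7

Condition on the counters at the start of a round. Let $\pi=1/\bar q$, and measure the private progress of the nodes by
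$$e_i=\max\{w^{X_i}-w^Y,0\},\qquad E=\sum_ie_i.$$

A sampled node has $T_i\sim\mathrm{Bin}(\tau,p)$ queries with $\xi=1$, and $\mathbb E\,w^{T_i}=(1+s/\tau)^\tau\le1+2s$. After its queries, its excess over the old value $w^Y$ is
$$e_i'=(w^Y+e_i)w^{T_i}-w^Y\ge0.$$
Averaging over the sampled set as well,
$$\mathbb E\sum_{i\text{ sampled}}e_i'\le2rs\,w^Y+(1+2s)\frac rnE.$$

A delivered upload, which has probability $\pi$, raises $w^Y$ by at most $e_i'$ and leaves its node with no excess. An erased upload leaves excess at most $e_i'$. The excess of an idle node does not increase.

For $c>0$, put $\Psi=w^Y+cE$ and $\bar c=\pi+c(1-\pi)$. The value $\Psi^+$ after the round satisfies
$$\mathbb E\,\Psi^+\le(1+2rs\bar c)\,w^Y+\Big(1+\frac rn\Big[(1+2s)\frac{\bar c}c-1\Big]\Big)cE.$$

For $c=1$, both factors are at most $1+2rs$. For $c=\sqrt{3\pi/(2sn)}$, use $\bar c\le\pi+c$ and $1+2s\le3$. Both factors are then at most
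$$1+2rs\max\{\pi,1/n\}+r\sqrt{6\pi s/n},$$
where $\max\{\pi,1/n\}=1/\nu$. Initially $\Psi=1$, and always $w^Y\le\Psi$. Iterating with the better choice of $c$ proves the claim.

In the memoryless case, $E=0$ at the start of every round. Hence $\mathbb E\,w^Y$ grows by a factor of at most $1+2rs\pi$ per round. ∎
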